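\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[linktoc=page, colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\def \R {\mathbb{R}}
\def \Chat {\widehat{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of the capacity formula]{A short proof of the capacity formula for feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many Boolean maps can a layered, fully connected network of threshold neurons compute? Baldi and Vershynin proved that if the layer sizes $n_1,\ldots,n_L$ satisfy a mild growth condition, then the binary logarithm of this number is $\sum_{k<L} \min(n_1,\ldots,n_k) n_k n_{k+1}$ up to absolute constant factors. We give a short, elementary proof. The lower bound comes from one explicit network, which holds a table of integers in its weights and allows every entry to be read from the outside. The construction is the same for all depths and needs no prior lower bound on the number of threshold functions. A variant of it, combined with Zuev's theorem, shows that the formula is asymptotically exact, which answers a question of Baldi and Vershynin.
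\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

One way to measure a neural architecture is to count the functions that it computes as its weights vary. The binary logarithm of this count is called the \emph{capacity}. For a single threshold neuron with $n$ Boolean inputs, it has been known since the 1960s that the capacity is of order $n^2$ \cite{cover, muroga, yajima}. Zuev \cite{zuev} showed that it is $(1+o(1))n^2$; for finer estimates see \cite{kks} and the recent preprint \cite{xie}. Hidden layers make the count harder, since a change in a hidden neuron need not be visible at the output.

\subsection{The capacity formula}
Baldi and Vershynin \cite{bv} determined the order of the capacity for every depth. If the layers have sizes $n_1,\ldots,n_L$ and satisfy a mild growth condition, it is
$$
\sum_{k=1}^{L-1} \min(n_1,\ldots,n_k)\, n_k n_{k+1}.
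$$
The difficult half is the lower bound. In \cite{bv} it is reached in stages. A slicing theorem bounds the capacity of product sets, and an enrichment theorem maps the cube onto a set of large capacity. With multiplexing, these results settle networks with one, two and three hidden layers, and deeper networks are then assembled by stacking shallow ones. We know of no other earlier proof. Enrichment and stacking also appear in \cite{vershynin}, for the different problem of memorizing given data.

\subsection{Reading the weights}
The formula suggests that each of the $n_k n_{k+1}$ weights leaving layer $k$ stores about $\min(n_1,\ldots,n_k)$ bits. We prove it by taking this suggestion literally. A constant fraction of the weights are set to arbitrary integers of about that length. The rest of the network is wired to answer the question ``is this weight larger than $t$?'', where the input specifies both the weight and the number $t$. The answers determine the weights, so different weights give different functions.

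\section{Threshold networks and their capacities}

\subsection{Definitions}
Let $H^n = \{0,1\}^n$, and write $[P] \in \{0,1\}$ for the truth value of a statement $P$. A \emph{threshold function} on a finite set $S \subset \R^n$ is a function $x \mapsto [g(x) \ge 0]$ with $g$ affine. These functions form a set $T(S)$, and we put $C(S) = \log_2 |T(S)|$. A \emph{threshold map} $H^n \to H^m$ is an $m$-tuple of threshold functions on $H^n$.

The architecture $A(n_1,\ldots,n_L)$ computes the compositions $f_{L-1} \circ \cdots \circ f_1$ of threshold maps $f_k : H^{n_k} \to H^{n_{k+1}}$. If $T(n_1,\ldots,n_L)$ denotes the set of these compositions, the capacity is
$$
C(n_1,\ldots,n_L) = \log_2 |T(n_1,\ldots,n_L)|.
$$
The coordinates of $H^{n_k}$ are the \emph{neurons} of layer $k$, and a neuron \emph{fires} when it equals $1$. As in \cite{bv}, we write
$$
\bar n_k = \min(n_1,\ldots,n_k), \qquad \Chat = \sum_{k=1}^{L-1} \bar n_k n_k n_{k+1}.
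$$

\subsection{A basic property of threshold functions}
A \emph{literal} on $H^n$ is one of the functions $x_r$ or $1-x_r$. The following fact is folklore; compare \cite[Lemma~4.2]{bv}.

\begin{lemma}[Attaching a literal] \label{lem: literal}
If $f \in T(H^n)$ and $z$ is a literal, then $f \vee z$ and $f \wedge z$ belong to $T(H^n)$.
\end{lemma}

\begin{proof}
Let $f = [g \ge 0]$ and $M > \max_{H^n} |g|$. Then $f \vee z = [g + Mz \ge 0]$ and $f \wedge z = [g - M(1-z) \ge 0]$.
\end{proof}

A \emph{register} is a group of $b$ neurons, read as the binary digits of an integer $U$. Thus $U$ is a linear function of these neurons. For a fixed integer $0 \le r < 2^b$, the test $[U = r]$ is an \textsc{and} of literals, and $[U \ne r]$ is an \textsc{or} of literals.

\subsection{A known bound}
The classical function counting theorem (\cite{cover}; see \cite[Theorem~3.1]{ab}) is the first inequality in
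\begin{equation} \label{eq: cover}
|T(S)| \le 2 \sum_{r=0}^{n} \binom{M-1}{r} \le M^n
\qquad (S \subset \R^n, \ |S| \le M, \ \ n, M \ge 2).
\end{equation}
For the second inequality, note that the middle expression is $M^2-M+2$ when $n=2$, and that it grows by a factor of at most $M$ when $n$ increases by one. Remark~\ref{rem: chow} shows how to do without \eqref{eq: cover}.

\section{Overview of the results}

\subsection{The formula, with explicit constants}
Our main purpose is to prove \cite[Theorem~3.1]{bv}, under its original hypothesis.

\begin{theorem}[Capacity formula] \label{thm: main}
Let $L \ge 2$, and suppose that $n_\ell > 18 \log_2 (L n_k)$ whenever $1 \le \ell < k \le L$. Then
$$
\frac{1}{300}\, \Chat \le C(n_1,\ldots,n_L) \le \Chat.
$$
\end{theorem}

\subsection{Asymptotic form}
Baldi and Vershynin obtained the asymptotically exact constant for the architectures $A(n,m,1)$ and asked whether $C(n_1,\ldots,n_L) = (1+o(1)) \Chat$ in general \cite[Section~14.2]{bv}. This is true, uniformly in the depth, when the constant $18$ is replaced by a quantity that tends to infinity.

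\begin{theorem}[Sharp constant] \label{thm: sharp}
For every $\varepsilon > 0$ there is $\lambda$ with the following property. If $L \ge 2$ and $n_\ell > \lambda \log_2 (L n_k)$ whenever $1 \le \ell < k \le L$, then
$$
(1-\varepsilon)\, \Chat \le C(n_1,\ldots,n_L) \le \Chat.
$$
\end{theorem}

\subsection{The method and its sources}
Consider a neuron that sees a $b$-bit register $U$ and $p$ further neurons $s_1,\ldots,s_p$, and computes
$$
[\, U < w_1 s_1 + \cdots + w_p s_p \,], \qquad w_1,\ldots,w_p \in \{0,\ldots,2^b-1\}.
$$
If $s_i$ alone fires, then varying $U$ reveals $w_i$. So the neuron stores $bp$ bits. Yet each of these test inputs is described by only $b + \lceil \log_2 p \rceil$ bits. The description can therefore pass through narrow layers and be expanded just where it is needed. This observation replaces the slicing theorem, the bounds for product sets, the enrichment theorem with its balancing lemma, and the lower bound on $C(H^n)$. It also treats the first, the last and the intermediate layers alike, so no cases arise according to depth.

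Two wiring devices are retained from the multiplexing and stacking arguments of \cite{bv}: address bits single out a neuron, and a chain of \textsc{or} gates carries its value to the output. Selecting a weight with a unit vector and then decoding its content is familiar from lower bounds on the VC dimension \cite{maass, ks, bmm}. Those constructions must extract individual bits from the weight. To count functions, one comparison is enough.

\subsection{Roadmap}
Sections~\ref{s: upper} and \ref{s: lower} prove the two halves of Theorem~\ref{thm: main}. Section~\ref{s: sharp} proves Theorem~\ref{thm: sharp} and is not needed for Theorem~\ref{thm: main}.

\section{Capacity of networks: the upper bound} \label{s: upper}

This half is the usual layer-by-layer count, as in \cite{bh} and \cite[Section~5]{bv}.

\begin{proposition}[Upper bound] \label{prop: upper}
If $n_1,\ldots,n_{L-1} \ge 2$, then $C(n_1,\ldots,n_L) \le \Chat$.
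\end{proposition}

\begin{proof}
Fix the map $G : H^{n_1} \to H^{n_k}$ computed by the first $k$ layers (the identity if $k=1$). It factors through each of these layers, so its image $S$ has at most $2^{\bar n_k}$ points. The map $f_k \circ G$ depends only on the restrictions to $S$ of the $n_{k+1}$ components of $f_k$. By \eqref{eq: cover}, there are at most $2^{\bar n_k n_k n_{k+1}}$ possibilities for it. Multiply over $k$.
\end{proof}

\begin{remark}[Avoiding the counting theorem] \label{rem: chow}
An argument of Chow \cite{chow} suffices up to a constant factor. Let $S \subset H^n$, and suppose that $f, f' \in T(S)$ give the same vector $\sum_{x \in S} f(x)\,(1,x)$. Write $f = [g \ge 0]$ with $g$ affine and nowhere zero on $S$. Then $\sum_{x \in S} (f(x)-f'(x))\, g(x) = 0$ and no term is negative, so $f = f'$. Hence $|T(S)| \le (|S|+1)^{n+1}$, and the proof above gives $C(n_1,\ldots,n_L) \le 4\Chat$.
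\end{remark}

\section{Networks of any depth: reading the weights} \label{s: lower}

Assume the hypothesis of Theorem~\ref{thm: main}, and set
$$
b_\ell = \lfloor \bar n_\ell / 8 \rfloor, \quad p_\ell = \lfloor n_\ell / 4 \rfloor \quad (\ell < L), \qquad p_L = n_L.
$$
The sequence $b_\ell$ is non-increasing. For $\ell < k$ we have $\bar n_\ell > 18 \log_2 (L n_k) \ge 18$, and therefore
\begin{equation} \label{eq: parameters}
b_\ell \ge \bar n_\ell / 12, \qquad p_\ell \ge n_\ell / 5, \qquad 2^{b_\ell} > L n_k.
\end{equation}
A \emph{table} is an array $w$ of integers
$$
0 \le w_{kij} < 2^{b_k}, \qquad 1 \le k < L, \quad 1 \le i \le p_k, \quad 1 \le j \le p_{k+1}.
$$
A \emph{query} $(k,i,j,t)$ consists of a position $(k,i,j)$ in this array and an integer $0 \le t < 2^{b_k}$.

\begin{proposition}[Reading a table] \label{prop: read}
Each query can be encoded by an input $x(k,i,j,t) \in H^{n_1}$ so that the following holds. For every table $w$ there is $F_w \in T(n_1,\ldots,n_L)$ such that, for all queries,
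$$
F_w \big( x(k,i,j,t) \big) \ne 0 \quad \Longleftrightarrow \quad t < w_{kij}.
$$
\end{proposition}

\begin{proof}
\emph{Step 1. The network.}
Each layer $\ell < L$ contains four $b_\ell$-bit registers $K_\ell, I_\ell, J_\ell, U_\ell$, together with \emph{selectors} $s_{\ell,r}$ and \emph{comparators} $c_{\ell,r}$ for $1 \le r \le p_\ell$. This takes $4b_\ell + 2p_\ell \le n_\ell$ neurons, and any others are kept at $0$. The output layer consists of $p_L$ comparators.

Each register of a hidden layer $\ell+1$ copies the lowest $b_{\ell+1}$ bits of the same register of layer $\ell$. The selectors and comparators compute
\begin{align}
s_{\ell+1,r} &= [K_\ell = \ell+1] \wedge [I_\ell = r], \label{eq: selector} \\
c_{\ell+1,r} &= \bigg( \Big[ U_\ell < \sum_{q=1}^{p_\ell} w_{\ell q r}\, s_{\ell,q} \Big] \wedge [J_\ell = r] \bigg) \vee c_{\ell,1} \vee \cdots \vee c_{\ell,p_\ell}. \label{eq: comparator}
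\end{align}
The inequality in \eqref{eq: comparator} compares two integer-valued linear functions of layer $\ell$, so it is a threshold function. By Lemma~\ref{lem: literal}, so are \eqref{eq: selector} and \eqref{eq: comparator}. This defines $F_w$.

\smallskip
\emph{Step 2. The input.}
To form $x(k,i,j,t)$, load $k,i,j,t$ modulo $2^{b_1}$ into $K_1,I_1,J_1,U_1$, and put $s_{1,r} = [k=1] \wedge [i=r]$ and $c_{1,r} = 0$ for all $r$.

\smallskip
\emph{Step 3. The output.}
On this input, the registers of layer $\ell$ hold $k,i,j,t$ modulo $2^{b_\ell}$. By \eqref{eq: parameters} and the range of $t$, each number is intact wherever it is needed:
$$
K_\ell = k \ \text{ for all } \ell < L, \qquad I_\ell = i \ \text{ for } \ell < k, \qquad J_k = j, \qquad U_k = t.
$$
Hence $s_{k,i}$ is the only selector in the network that fires. The sum in \eqref{eq: comparator} is then $w_{kir}$ for $\ell = k$. For $\ell \ne k$ it is $0$, and the strict inequality fails. So the term in parentheses equals $1$ exactly when $\ell = k$, $r = j$ and $t < w_{kij}$. If $t \ge w_{kij}$, no comparator ever fires and the output is $0$. If $t < w_{kij}$, then $c_{k+1,j}$ fires, as does every comparator in every later layer, and the output is not $0$.
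\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
The upper bound is Proposition~\ref{prop: upper}. By Proposition~\ref{prop: read}, the entry $w_{kij}$ is the number of $t$ for which $F_w(x(k,i,j,t)) \ne 0$. Thus different tables give different functions. Counting the tables and using \eqref{eq: parameters}, we get
\[
C(n_1,\ldots,n_L) \ge \sum_{k=1}^{L-1} b_k\, p_k\, p_{k+1} \ge \frac{\Chat}{12 \cdot 5 \cdot 5}. \qedhere
\]
\end{proof}

\begin{remark}[A single output]
Only the \textsc{or} of the outputs was used. So the same proof gives $C(n_1,\ldots,n_L,1) \ge \Chat/300$, the lower bound of \cite[Theorem~10.3]{bv}.
\end{remark}

\section{The sharp constant: neurons with two roles} \label{s: sharp}

The network above loses a constant factor because it has separate neurons for copying, selecting and storing. To prove Theorem~\ref{thm: sharp}, we let almost every neuron store a threshold function. It evaluates that function when a query addresses it, and it copies or selects when the query concerns a later layer.

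We use Zuev's theorem \cite{zuev}, which is the single-neuron case of Theorem~\ref{thm: sharp}:
\begin{equation} \label{eq: zuev}
C(H^d) = (1+o(1))\, d^2 \quad \text{as } d \to \infty.
\end{equation}
We also need a simple case of the slicing argument of \cite[Section~6]{bv}, which goes back to \cite{muroga, yajima}. Let $E_q \subset H^q$ consist of the zero vector and the $q$ unit vectors.

\begin{lemma}[Appending selectors] \label{lem: append}
For $d \ge 1$ and $q \ge 0$, we have $C(H^d \times E_q) \ge C(H^d) + qd$.
\end{lemma}

\begin{proof}
For each $f \in T(H^d)$, fix an affine function $g$ that is injective on $H^d$ and satisfies $f = [g \ge 0]$. (Raise the bias slightly, then perturb the weights.) Given $v_1,\ldots,v_q \in H^d$, consider the threshold function
$$
(x,e) \mapsto \Big[ g(x) \ge \sum_{r=1}^q g(v_r)\, e_r \Big].
$$
Its restriction to $e=0$ determines $f$, and hence $g$. Its restriction to the $r$-th unit vector then determines $v_r$. This gives $|T(H^d)| \cdot 2^{qd}$ different functions.
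\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: sharp}]
Take $\lambda \ge 18$. The upper bound is Proposition~\ref{prop: upper}. Since $C(n_1,n_2) = n_2\, C(H^{n_1})$, the case $L=2$ follows from \eqref{eq: zuev}. Let $L \ge 3$, and this time set
$$
b_\ell = \lceil \bar n_\ell / \lambda \rceil, \quad p_\ell = n_\ell - 3b_\ell - 1, \quad d_\ell = \min(p_1,\ldots,p_\ell) \qquad (\ell < L),
$$
with $p_L = n_L - 1$ and $d_L = 0$. For $\ell < k$ we have $\bar n_\ell > \lambda \log_2(L n_k) \ge \lambda$. Hence $b_\ell \le 2 n_\ell/\lambda$, and
\begin{equation} \label{eq: sharp parameters}
p_\ell - 1 \ge (1 - 8/\lambda)\, n_\ell, \qquad d_\ell - 1 \ge (1 - 8/\lambda)\, \bar n_\ell, \qquad 2^{b_\ell} > L n_k.
\end{equation}

\smallskip
\emph{Step 1. The network.}
Every layer has \emph{workers} $y_\ell = (y_{\ell,1},\ldots,y_{\ell,p_\ell})$ and one \emph{flag} $z_\ell$. Each layer $\ell < L$ also has three $b_\ell$-bit registers, copied forward as before. One of them is $K_\ell$. Of the other two, one serves the odd layers and one serves the even layers. Let $R_\ell$ be the content, in layer $\ell$, of the register that serves layer $\ell+1$.

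Choose arbitrary functions $f_{\ell,r} \in T(H^{p_\ell})$ for $\ell < L$ and $1 \le r \le p_{\ell+1}$. Put $D_{\ell,r} = y_{\ell,r}$ if $r \le d_{\ell+1}$, and $D_{\ell,r} = [R_\ell = r]$ otherwise. Define
\begin{align*}
y_{\ell+1,r} &= \Big( \big( f_{\ell,r}(y_\ell) \wedge [R_\ell = r] \big) \vee [K_\ell \ne \ell] \Big) \wedge D_{\ell,r}, \\
z_{\ell+1} &= \big( (y_{\ell,1} \vee \cdots \vee y_{\ell,p_\ell}) \wedge [K_\ell = \ell-1] \big) \vee z_\ell.
\end{align*}
These are threshold functions of layer $\ell$ by Lemma~\ref{lem: literal}.

\smallskip
\emph{Step 2. Reading the stored functions.}
Fix $k < L$ and $1 \le j \le p_{k+1}$, and let
$$
S_{k,j} = \{ x \in H^{d_k} : x_{\min(j,d_k)} = 1 \} \times E_{p_k - d_k} \subset H^{p_k}.
$$
We claim that the map computed by the network determines $f_{k,j}(y)$ for every $y = (x,e) \in S_{k,j}$. Let $i > d_k$ be the position in $y$ of the non-zero entry of $e$, or let $i = 0$ if $e=0$. In the input layer, load $k$ into $K_1$, load $i$ into the register serving layer $k$, and load $j$ into the register serving layer $k+1$, all modulo $2^{b_1}$. Put $z_1 = 0$. Let $y_1 = y$ if $k = 1$, and let $y_1$ be $x$ padded with zeros if $k > 1$.

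By \eqref{eq: sharp parameters}, we have $K_\ell = k$ for all $\ell<L$, $R_k = j$, and $R_{k-1} = i$ if $k>1$. For $\ell < k$ the workers obey $y_{\ell+1,r} = D_{\ell,r}$, so $y_k = y$. The definition of $S_{k,j}$ ensures that $D_{k,j} = 1$. Hence $y_{k+1,j} = f_{k,j}(y)$, and all other workers of layer $k+1$ are $0$. If $k+1 = L$, this value is an output. Otherwise $z_1 = \cdots = z_{k+1} = 0$ and $z_{k+2} = \cdots = z_L = f_{k,j}(y)$. This proves the claim.

\smallskip
\emph{Step 3. Counting.}
The set $S_{k,j}$ is a copy of $H^{d_k-1} \times E_{p_k-d_k}$, and $d_k - 1 \ge \lambda - 8$. By Lemma~\ref{lem: append} and \eqref{eq: zuev},
$$
C(S_{k,j}) \ge C(H^{d_k-1}) + (p_k - d_k)(d_k - 1) \ge (1-\delta)(d_k-1)(p_k-1),
$$
where $\delta \in [0,1]$ depends only on $\lambda$ and tends to $0$ as $\lambda \to \infty$. The functions $f_{k,j}$ were chosen independently, so Step~2 and \eqref{eq: sharp parameters} give
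$$
C(n_1,\ldots,n_L) \ge \sum_{k=1}^{L-1} \sum_{j=1}^{p_{k+1}} C(S_{k,j}) \ge (1-\delta)(1-8/\lambda)^3 \big( \Chat - \bar n_{L-1} n_{L-1} \big).
$$
The subtracted term accounts for $p_L = n_L - 1$. It is at most $\Chat/\lambda$, because $\Chat \ge \bar n_{L-2} n_{L-2} n_{L-1}$ and $n_{L-2} > \lambda$. Taking $\lambda$ large completes the proof.
\end{proof}

\begin{remark}[A fixed $\lambda$ is not enough]
Fix $\lambda \ge 1$ and consider $A(n,N,N)$ with $N = \lfloor 2^{n/(2\lambda)} \rfloor$. The growth condition holds for large $n$. For an output neuron, the middle expression in \eqref{eq: cover} is at most $2 (\mathrm{e}\, 2^n/N)^N$. The proof of Proposition~\ref{prop: upper} therefore gives $C(n,N,N) \le (1 - \frac{1}{2\lambda} + o(1))\, \Chat$ as $n \to \infty$.
\end{remark}

\section{Open questions}

\subsection{Lower-order terms}
For one neuron, the capacity is $n^2 - n \log_2 n + O(n)$ \cite{kks}. What is the second term for a deep network? Our registers occupy logarithmically many neurons in each layer, which already costs as much as such a term.

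\subsection{Restricted inputs}
Both constructions choose their test inputs freely in the cube. They do not settle the question in \cite[Section~14.3]{bv} about the capacity on a prescribed subset of $H^{n_1}$.

\end{document}
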